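# Rate of Convergence Versus Model Complexity in Adaptive Mixtures

Claude

*Autonomous unpublished manuscript*

The adaptive mixtures density estimator uses each observation either to update its normal terms, by a recursive EM step of size $1/n$, or to create a new term of weight $1/n$. This article asks how many terms must be created if the estimate is to converge at an algebraic rate. When the true density vanishes on an interval, nearly as many terms as observations are needed: under every decision rule, the $L_1$ error and the number of terms per observation cannot both be $O((\log n)^{-1-\varepsilon})$. Under the Mahalanobis threshold rule, with initial variances bounded below and a finite logarithmic moment, the error itself fails to be of this order unless the true density is a positive entire function. For rules that decide before seeing the observation, and densities of bounded variation on $[0,1]$, the trade-off is found exactly. If a fraction $p<1/4$ of the observations create terms, then the best attainable exponent for the squared Hellinger and Kullback–Leibler errors is $p$.

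KEY WORDS: Finite mixture models; Lower bounds; Probability density estimation; Recursive EM algorithm; Stochastic approximation.

## 1. INTRODUCTION AND SUMMARY

This article concerns the adaptive mixtures procedure of Priebe (1994), a recursive estimator of a univariate density $\alpha_0$. A kernel estimator spends one term on every observation. Adaptive mixtures creates terms only occasionally and uses the other observations to adjust the terms already present. The hope is to keep the accuracy of the kernel estimator at a small fraction of its storage. Priebe argued that the adjustments should improve the estimate between creations, fitted error curves of the form $n^{-\gamma}$ to his simulations, and left the theory of rates open.

The question taken up here is what an exponent $\gamma>0$ costs in terms. One might expect the cost to be set by approximation theory, with a smooth density needing few terms. It is set instead by the recursion. The expected motion of the weights is bounded by the current error and the current chance of a creation, so an accurate and parsimonious estimate hardly moves. The terms created early then keep their weight forever, and they must fit under the true density exactly. The procedure can escape this constraint by diluting the early terms with new ones, but each new term has weight only $1/n$.

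Three conclusions follow, each holding with probability 1. Write $m_n$ for the number of terms and $e_n$ for the $L_1$ error after $n$ observations.

1. If $\alpha_0$ vanishes on a set of positive measure, then $\sum_n(e_n+m_n/n)/n=\infty$, whatever the decision rule and the initial variances. If the initial variances are bounded below, then the same is true of every $\alpha_0$ that is not a positive entire function.
2. Under Priebe's threshold rule, with initial variances bounded below, $\sum_n e_n/n=\infty$ for every $\alpha_0$ that has a finite logarithmic moment and is not a positive entire function. This includes his log-normal example and all compactly supported densities.
3. Suppose that each decision is made before the observation is seen, that $m_n/n\to p$, and that $\alpha_0$ vanishes on a half-line. Then the squared Hellinger error is not $O(n^{-\gamma})$ for any $\gamma>p$. For $0<p<1/4$ and $\alpha_0$ of bounded variation on $[0,1]$, a suitable schedule and choice of initial variances attain $O(n^{-p})$.

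Section 2 defines the procedure and reviews related work. Section 3 establishes the first two conclusions, and Section 4 the third. Section 5 applies them to the log-normal example and to the comparison with kernel estimation. Section 6 describes what remains open.

## 2. THE PROCEDURE

### 2.1 Adaptive Mixtures

Let $\zeta_1,\zeta_2,\ldots$ be independent with density $\alpha_0$. The estimate after $n$ observations is $\hat\alpha_n=\sum_{i=1}^{m_n}\pi_i\phi_i$, where $\phi_i$ is the normal density with mean $\mu_i$ and variance $v_i=\sigma_i^2$. The dependence of these quantities on $n$ is usually suppressed, and a prime denotes a value at time $n+1$. Put

$$\beta_n=\frac1{n+1},\qquad z_i(x)=\frac{x-\mu_i}{\sigma_i},\qquad \rho_i(x)=\frac{\pi_i\phi_i(x)}{\hat\alpha_n(x)},\qquad g_i(x)=\frac{\beta_n\phi_i(x)}{\hat\alpha_n(x)}.$$

The quantity $g_i$ will be called the gain of term $i$.

*2.1.1 Update Rule.* With $z_i$, $\rho_i$, and $g_i$ evaluated at $\zeta_{n+1}$, an update sets

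$$\pi_i'=\pi_i+\beta_n(\rho_i-\pi_i),\qquad \mu_i'=\mu_i+g_i\sigma_iz_i,\qquad v_i'=v_i\{1+g_i(z_i^2-1)\}. \tag{1}$$

These are Equations (1)–(5) of Priebe (1994), with the step written as $1/(n+1)$ in place of $1/n$. With this indexing a single term reproduces the sample mean, and all variances stay positive.

*2.1.2 Create Rule.* A creation multiplies every $\pi_i$ by $1-\beta_n$ and adds a term with weight $\beta_n$, mean $\zeta_{n+1}$, and a positive initial variance, which may depend on the data so far. The $j$th term is created at time $N_j$, with $N_1=1$.

The count $w_i=n\pi_i$ of a term starts at 1, increases by $\rho_i$ at an update, and is unchanged at a creation. Thus

$$\sum_i w_i=n,\qquad w_i\ge1,\qquad g_i\le\rho_i/w_i,\qquad g_i<1. \tag{2}$$

*2.1.3 Decision Rule.* Let $\mathcal F_n$ be generated by $\zeta_1,\ldots,\zeta_n$ and by any randomization independent of the data, and let $E_n$ denote expectation given $\mathcal F_n$. A decision rule creates a term when $\zeta_{n+1}\in A_n$ and updates otherwise, where $A_n$ is any set determined by $\mathcal F_n$. Priebe's *threshold rule* is

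$$A_n=\{x:\ |z_i(x)|>\tau\text{ for all }i\},$$

with $\tau>0$ fixed. A rule is *blind* if each $A_n$ is either empty or the whole line. A blind rule may use the past in any way, but not the observation being decided upon.

### 2.2 Relationship to Other Work

Priebe and Marchette (1993) and Priebe (1994) studied consistency through the method of sieves. Genovese and Wasserman (2000) obtained algebraic rates for the maximum likelihood estimator over a normal mixture sieve, but such results do not describe the recursion. The theory of recursive EM in Titterington (1984) and Cappé and Moulines (2009) is for a fixed number of terms. Tsiligkaridis and Forsythe (2015) bounded the number of classes created by a related sequential method. De Castro, Gadat, and Marteau (2026) proved algebraic rates for a particle method with births, whose step sizes and birth weights differ from those used here.

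It is classical that a step size of order $1/n$ can slow a stochastic approximation (Chung 1954), and EM itself is slow for overspecified mixtures (Dwivedi et al. 2020). The closest nonparametric results concern predictive recursion, which applies the weight update in (1) to a fixed family of kernels and creates none. With steps of order $1/n$, Martin and Tokdar (2009) bounded its Kullback–Leibler error from above by $o(1/\log n)$, under compactness and integrability conditions. The lower bounds in this article allow the terms to move, to shrink, and to grow in number. No earlier result relating the rate of adaptive mixtures to its number of terms appears to be available.

Two ideas are borrowed. The proof of Theorem 1 treats the weights as a perturbation of the urn of Blackwell and MacQueen (1973), whose limit is discrete. The proof of Theorem 5 treats the Kullback–Leibler error as an almost supermartingale, as did Tokdar, Martin, and Ghosh (2009), and uses the EM inequality of Dempster, Laird, and Rubin (1977).

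### 2.3 Preliminaries

The errors considered are

$$e_n=\int|\hat\alpha_n-\alpha_0|,\qquad H_n^2=\int\big(\sqrt{\alpha_0}-\sqrt{\hat\alpha_n}\big)^2,\qquad K_n=\int\alpha_0\log\frac{\alpha_0}{\hat\alpha_n}.$$

Recall that $H_n^2\le e_n$ and $H_n^2\le K_n$.

Let $\delta_n=\alpha_01_{A_n^c}-\hat\alpha_n$. Because $\rho_i\hat\alpha_n=\pi_i\phi_i$ and $g_i\hat\alpha_n=\beta_n\phi_i$, an existing term satisfies

$$E_n(\pi_i'-\pi_i)=\beta_n\int\rho_i\,\delta_n, \tag{3}$$

$$E_n(\mu_i'-\mu_i)=\int g_i\sigma_iz_i\,\delta_n,\qquad E_n(v_i'-v_i)=\int g_iv_i(z_i^2-1)\,\delta_n. \tag{4}$$

Equation (4) will be used only when the functions multiplying $\delta_n$ are bounded.

The following facts about adapted sequences are standard (Hall and Heyde 1980, chap. 2; Robbins and Siegmund 1971).

(A) If $X_n\ge0$, then $\sum X_n<\infty$ a.s. on the event $\{\sum E_nX_{n+1}<\infty\}$. If the $X_n$ are uniformly bounded, then the two events agree a.s.

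(B) A square-integrable martingale converges a.s. on the event that the conditional variances of its increments have a finite sum.

(C) If $Y_n,a_n,b_n\ge0$ and $E_nY_{n+1}\le(1+a_n)Y_n+b_n$, then $Y_n$ has a finite limit a.s. on $\{\sum(a_n+b_n)<\infty\}$.

The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3. CONVERGENCE PROPERTIES

### 3.1 Arbitrary Decision Rules

Consider the event that the procedure is both accurate and parsimonious, in the weak sense

$$\mathcal E=\Big\{\sum_n e_n/n<\infty\ \text{ and }\ \sum_n m_n/n^2<\infty\Big\}.$$

This event occurs whenever $e_n$ and $m_n/n$ are both $O((\log n)^{-1-\varepsilon})$ for some $\varepsilon>0$. On $\mathcal E$ the weights freeze.

**Theorem 1.** For any decision rule and any initial variances, the following holds a.s. on $\mathcal E$. Each $\pi_i$ has a limit $\pi_i^*$, these limits sum to 1, and

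$$\alpha_0=\sum_{i:\,\pi_i^*>0}\pi_i^*\phi_i^*\quad\text{a.e.}, \tag{5}$$

where $\phi_i^*$ is a normal density whose parameter $(\mu_i^*,v_i^*)$, with $v_i^*>0$, is a limit point of $(\mu_i,v_i)$. In particular, $P(\mathcal E)=0$ if $\alpha_0$ vanishes on a set of positive measure.

*Proof.* On $\mathcal E$ we have $\sum_j1/N_j\le\sum_nm_n/n^2<\infty$. By (A), $\sum\beta_n\int_{A_n}\alpha_0<\infty$. Since $\|\delta_n\|_1\le e_n+\int_{A_n}\alpha_0$,

$$\sum_n\beta_n\|\delta_n\|_1<\infty\quad\text{a.s. on }\mathcal E. \tag{6}$$

Fix $k$ and a set $J$ of terms present at time $k$. From time $k$ on, the increments of $\sum_{i\in J}\pi_i$ are at most $\beta_n$ in absolute value. By (3), their conditional means are at most $\beta_n\|\delta_n\|_1$ in absolute value. So (B) and (6) show that each $\pi_i$ converges on $\mathcal E$. Taking $J$ to be all of the terms present at time $k$ gives

$$\sum_{i\le m_k}\pi_i^*\ \ge\ 1-\sum_{n\ge k}\beta_n\|\delta_n\|_1+R_k,$$

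where $R_k$ is a martingale limit with $ER_k^2\le\sum_{n\ge k}\beta_n^2\le1/k$. As $R_{k^2}\to0$ a.s., we obtain $\sum\pi_i^*\ge1$. By Fatou's and Scheffé's lemmas, $\sum\pi_i^*=1$ and the weight vector converges in $\ell_1$.

Let $n_k$ minimize $e_n$ over $2^k\le n<2^{k+1}$. Then $e_{n_k}\to0$. If $\pi_i^*>0$, then $\phi_i\le2\hat\alpha_n/\pi_i^*$ for large $n$. Along $\{n_k\}$ the densities $\phi_i$ are therefore tight and uniformly integrable, and so

$$(\mu_i,\log v_i)\text{ is bounded along }\{n_k\}. \tag{7}$$

Pass to a diagonal subsequence on which these parameters converge for every such $i$. Along it $\hat\alpha_n$ tends in $L_1$ to both sides of (5). The last assertion holds because the right side of (5) is positive everywhere. ∎

The proof uses only the recursion for the weights. No change in the updating of the means and variances can avoid the conclusion.

### 3.2 Initial Variances Bounded Below

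A countable normal mixture can be quite rough if its variances are allowed to approach 0. When the terms start wide, however, only finitely many of them can become narrow in any bounded region.

**Theorem 2.** Suppose that all initial variances are at least $\sigma_*^2>0$. For any decision rule, $P(\mathcal E)=0$ unless $\alpha_0$ agrees a.e. with an entire function that is positive on the real line.

*Proof.* We argue on $\mathcal E$, discarding null sets as needed.

*Step 1: A floor for the estimate.* Choose a term with $\pi_i^*>0$. By (2) its gains are $O(1/n)$. Since $n_{k+1}<4n_k$, the sum of its gains between times $n_k$ and $n_{k+1}$ is bounded in $k$. Now $v_i'\ge(1-g_i)v_i$, so for large $k$ and $n_k\le n\le n_{k+1}$,

$$c\,v_i(n_k)\le v_i(n)\le C\,v_i(n_{k+1}).$$

By (7), $\log v_i$ is bounded at all times. Summing (1) over the updates between $n_k$ and $n$ gives

$$\sum g_i(\zeta-\mu_i)^2=v_i(n)-v_i(n_k)+\sum g_iv_i,$$

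which is bounded. By the Cauchy–Schwarz inequality, so is $|\mu_i(n)-\mu_i(n_k)|$. Hence $\mu_i$ is bounded, and there is a random integer $L\ge1$ such that, for every $n$,

$$\hat\alpha_n(x)\ge L^{-1}e^{-Lx^2}\quad\text{for all }x. \tag{8}$$

*Step 2: Narrow terms move little.* Fix positive integers $L$ and $R$, and put $s=\min\{\sigma_*^2/2,\,1/(8L)\}$. Define

$$B=\{(\mu,v):|\mu|\le2R,\ v\le s\},\qquad B'=\{(\mu,v):|\mu|\le R,\ v\le s/2\}.$$

Suppose that at time $n$ inequality (8) holds and term $i$ lies in $B$. Then $Lx^2\le8LR^2+z_i(x)^2/4$, and so

$$g_i(x)\le C\beta_n\sigma_i^{-1}e^{-z_i(x)^2/4},$$

with $C$ depending only on $L$ and $R$. It follows that $|g_i\sigma_iz_i|$ and $|g_iv_i(z_i^2-1)|$ are at most $C\beta_n$, however small $\sigma_i$ may be. Thus the increments of $\mu_i$ and $v_i$ are at most $C\beta_n$, and by (4) their conditional means are at most $C\beta_n\|\delta_n\|_1$.

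Let $M_i$ be the martingale that sums the centered increments of $(\mu_i,v_i)$ over these times $n$. All such times are at least $i$, so the maximal Azuma–Hoeffding inequality gives

$$P(\sup_n|M_i(n)|>\varepsilon)\le4e^{-c\varepsilon^2i},$$

where $|\cdot|$ is the maximum norm. By the Borel–Cantelli lemma, $\sup_n|M_i(n)|\to0$ a.s. as $i\to\infty$. This holds simultaneously for all $L$ and $R$, so $L$ may now be taken from Step 1. During any one stay in $B$, term $i$ moves a distance at most

$$2\sup_n|M_i(n)|+C\sum_{n\ge i}\beta_n\|\delta_n\|_1,$$

and by (6) this is less than $s/4$ for large $i$.

*Step 3: Only finitely many terms visit $B'$.* Every term is created outside $B$. Consider an update, at a time $n\ge i$, that takes term $i$ from $(\mu,v)\notin B$ to $(\mu',v')\in B$. By (1), $(\mu'-\mu)^2\le v'\le s$. If $|\mu|>2R$, then $|\mu'|\ge R+1/2$.

Otherwise $|\mu|\le2R$ and $v>s$. Suppose that $v'\le3s/4$. Then $g_i>1/4$, and $(\zeta_{n+1}-\mu)^2\le v'/g_i<1$. But then (8) gives

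$$g_i\le\beta_ns^{-1/2}Le^{L(2R+1)^2},$$

a contradiction for large $i$. So for large $i$ every entry into $B$ is at distance at least $s/4$ from $B'$. By Step 2, such a term never reaches $B'$.

*Step 4: Analyticity.* For each $R$, all but finitely many terms of (5) have $v_i^*\ge s/2$ or $|\mu_i^*|\ge R$. For complex $\xi$,

$$|\phi_i^*(\xi)|=(2\pi v_i^*)^{-1/2}\exp\Big\{\frac{(\operatorname{Im}\xi)^2-(\operatorname{Re}\xi-\mu_i^*)^2}{2v_i^*}\Big\}.$$

Let $|\xi|\le R/3$. If $v_i^*\ge s/2$, this is at most $(\pi s)^{-1/2}e^{R^2/(9s)}$. If $|\mu_i^*|\ge R$, it is at most $\sup_{v>0}(2\pi v)^{-1/2}e^{-R^2/(6v)}<\infty$. Hence the series (5) converges uniformly on every disc, and its sum is entire. ∎

### 3.3 The Threshold Rule

The threshold rule does not prescribe $m_n$, so it might meet Theorem 2 by creating many terms. It cannot do so while the error is small. A new term prevents further creations near its starting point until its count has grown, and the growth of the counts is controlled by the error.

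**Theorem 3.** Use the threshold rule with any $\tau>0$ and with initial variances at least $\sigma_*^2>0$. Suppose that $E\log(1+|\zeta_1|)<\infty$ and that $\alpha_0$ is not a.e. equal to an entire function positive on the real line. Then $\sum_ne_n/n=\infty$ a.s.

*Proof.* By Theorem 2, it suffices to show that $\sum m_n/n^2<\infty$ a.s. on $\{\sum e_n/n<\infty\}$.

Put $\kappa=\min(1/2,\tau^2/8)$, and call a term *young* if $w_i\le1+\kappa$. By (2), the past gains of a young term sum to at most $\kappa$. Let $x_i$ be the point at which it was created, and let $Q=\sum g_i(\zeta-\mu_i)^2$, summed over its past updates. Iterating (1) and applying the Cauchy–Schwarz inequality give

$$v_i\ge(\sigma_*^2+Q)/2,\qquad(\mu_i-x_i)^2\le\kappa Q\le\tau^2v_i/4.$$

Consequently $|x-x_i|\le\tau\sigma_*/3$ implies $|z_i(x)|\le\tau/2+\tau\sqrt2/3<\tau$. No term can be created at such an $x$ while term $i$ is young.

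Partition the line into consecutive cells of length $\tau\sigma_*/3$, with probabilities $p_k$, $k\in\mathbb Z$. Let $O_n$ be the number of cells hit by $\zeta_1,\ldots,\zeta_n$. Terms that are young at the same time were created in different cells, so there are at most $O_n$ of them. Moreover,

$$\sum_n\frac{EO_n}{n^2}\le\sum_k\sum_n\frac{\min(1,np_k)}{n^2}\le C\sum_kp_k\log\frac e{p_k}<\infty.$$

The last sum is finite by Gibbs' inequality against weights proportional to $(1+|k|)^{-2}$ and the moment assumption. Thus $\sum O_n/n^2<\infty$ a.s.

Let $r_{n+1}$ be the total increase, at step $n+1$, in the counts of the terms that are young at time $n$. Then

$$E_nr_{n+1}\le\sum_{i\text{ young}}\int\rho_i\alpha_0\le\sum_{i\text{ young}}\pi_i+e_n\le2O_n/n+e_n.$$

By (A), $\sum r_n/n<\infty$ a.s. on $\{\sum e_n/n<\infty\}$. A term that is no longer young has contributed more than $\kappa$ to the $r_t$. Hence $m_n\le O_n+\kappa^{-1}\sum_{t\le n}r_t$, and $\sum m_n/n^2<\infty$ follows. ∎

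## 4. THE EXPONENT OF CONVERGENCE

### 4.1 A Lower Bound

Now allow a positive fraction of the observations to create terms. The total dilution up to time $n$ is

$$\Pi_n=\prod_{j\ge2,\ N_j\le n}(1-1/N_j).$$

By partial summation, $\limsup m_n/n\le p$ implies $\Pi_n\ge n^{-p-o(1)}$. Under a blind rule, the error can fall only slightly faster than $\Pi_n$.

**Theorem 4.** Suppose that $\alpha_0$ vanishes on a half-line. For any blind rule, any initial variances, and any $\varepsilon>0$,

$$\limsup_{n\to\infty}\,(\log n)^{2+\varepsilon}H_n^2/\Pi_n=\infty\quad\text{a.s.}$$

In particular, a.s. on $\{\limsup m_n/n\le p\}$, none of $H_n^2$, $K_n$, and $e_n$ is $O(n^{-\gamma})$ for any $\gamma>p$.

*Proof.* After a translation and a reflection, $\alpha_0=0$ on $(-\infty,0]$, and then every $\mu_i$ is positive. Put $\eta_n=H_n/\sqrt{\Pi_n}$ and $\varepsilon_n=(\log n)^{-1-\varepsilon}$. For $k\ge2$ let $F_k=\{\eta_n\le\varepsilon_n\text{ for all }n\ge k\}$, and let $F=\bigcup_kF_k$. Since $\varepsilon$ is arbitrary, it suffices to show that $P(F)=0$.

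Let $W_n=n\Pi_n\ge1$. This is unchanged at a creation and is divided by $1-\beta_n$ at an update. For $0<a\le1$, an update therefore gives $W_n^{-a}-W_{n+1}^{-a}\ge a\beta_nW_n^{-a}$, so that

$$\sum_{\text{updates}}\beta_nW_n^{-a}\le1/a. \tag{9}$$

With $D=\sqrt{\alpha_0}-\sqrt{\hat\alpha_n}$, write

$$\alpha_0=\hat\alpha_n+2D\sqrt{\hat\alpha_n}+D^2. \tag{10}$$

For a set $J$ of terms, let $\rho_J\le1$ and $\pi_J$ be the sums of $\rho_i$ and $\pi_i$ over $J$. By (10) and the Cauchy–Schwarz inequality,

$$\pi_J-2H_n\sqrt{\pi_J}\ \le\ \int\rho_J\alpha_0\ \le\ \big(\sqrt{\pi_J}+H_n\big)^2. \tag{11}$$

Because the rule is blind, the observation used in an update has conditional density $\alpha_0$.

*Step 1: The undiluted weights converge.* The quantity $u_i=\pi_i/\Pi_n=w_i/W_n$ is unchanged at a creation. At an update, (11) gives

$$E_nu_i'\le u_i+\beta_n(2\eta_n\sqrt{u_i}+\eta_n^2)\le(1+\beta_n\eta_n)u_i+\beta_n(\eta_n+\eta_n^2).$$

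By (C), each $u_i$ converges a.s. on $F$.

*Step 2: Some limit is positive.* Fix $k\ge2$, and let $J$ be the set of terms present at time $k$. For $n\ge k$ put $S_n=n\pi_J\ge k$ and $Y_n=W_n/(S_n-1)$. Then $Y_k\le2$, and $Y_n$ is unchanged at a creation. At an update,

$$\frac1{S_n-1+\rho_J}\le\frac{1-\rho_J/S_n}{S_n-1}.$$

Also $H_n^2/\pi_J\le\eta_n^2Y_n$. So (11) gives

$$E_nY_{n+1}\le Y_n\Big(1+\frac1n\Big)\Big(1-\frac1n+\frac{2\eta_n\sqrt{Y_n}}n\Big)\le Y_n\Big(1+\frac{4\eta_n\sqrt{Y_n}}n\Big).$$

Stop at the first $n\ge k$ with $Y_n>L$ or $\eta_n>\varepsilon_n$. Markov's inequality for the stopped sequence yields

$$P\big(F_k\cap\{\sup_nY_n>L\}\big)\le\frac2L\exp\Big(4\sqrt L\sum_{n\ge k}\varepsilon_n/n\Big).$$

If every $u_i$ tends to 0, then $Y_n\to\infty$ for every choice of $k$. Letting $k\to\infty$ and then $L\to\infty$ shows that this has probability 0 on $F$.

*Step 3: A term with a positive limit cannot exist.* Fix $i$, and argue on $F\cap\{\lim u_i>0\}$. Drop the subscript $i$, and put $\lambda=\sigma/\mu$. With $\Phi$ the standard normal distribution function,

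$$H_n^2\ge\int_{-\infty}^0\hat\alpha_n\ge\pi_i\,\Phi(-1/\lambda).$$

Hence $\Phi(-1/\lambda)\le\eta_n^2/u\to0$, and so $\lambda\to0$. We show that $\log\lambda$ is nevertheless bounded below.

Consider an update at which $\lambda\le1$. By (1),

$$\frac{\lambda'^2}{\lambda^2}=\frac{1+g(z^2-1)}{(1+g\lambda z)^2},\qquad z>-1/\lambda.$$

For fixed $g$, the derivative of the right side in $z$ has the sign of $z-\lambda(1-g)$. The ratio is therefore not increased when $z$ is replaced by its truncation $\bar z$ to $[-T,T]$, where $T=W_n^{1/8}\ge1$. Put $\chi=\bar z^2-1-2\lambda\bar z$. The inequalities $\log(1+a)\ge a-a^2$ for $a\ge-1/2$ and $\log(1+b)\le b$ show that

$$\log\lambda'^2-\log\lambda^2\ge g\chi-g^2T^4\quad\text{whenever }g\le1/2. \tag{12}$$

The function $\chi$ satisfies

$$-2\le\chi,\qquad|\chi|\le3T^2,\qquad\int\chi^2\phi_i\le C,\qquad\int\chi\phi_i\ge-3T^{-2}.$$

Using (10) for the first of the following bounds, and (11) with $\beta_n/\pi_i\le1/(uW_n)$ for the second, we find

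$$E_n(g\chi)\ge-\beta_n\big\{3W_n^{-1/4}+C\eta_n/\sqrt u+2\eta_n^2/u\big\},$$

$$E_n(g^2T^4)\le\beta_nW_n^{-1/2}u^{-1}\big(1+\eta_n/\sqrt u\big)^2.$$

By (9), both right sides are summable over the updates considered. By (A), $\sum g^2T^4<\infty$, and in particular $g\le1/2$ eventually. By (B) and the bound $\chi^2\le9T^4$, the series $\sum\{g\chi-E_n(g\chi)\}$ converges. Summing (12) shows that $\log\lambda$ is bounded below, a contradiction. With Step 2, this gives $P(F)=0$. ∎

### 4.2 Attaining the Bound

Fix $0<p<1/4$ and a large integer $n_0$, depending only on $p$. Create a term at each time $t\le n_0$, and thereafter whenever $\lfloor pt\rfloor>\lfloor p(t-1)\rfloor$. Then $m_n=pn+O(1)$.

Call term $j$ *wide* if $\lfloor j^{3/4}\rfloor>\lfloor(j-1)^{3/4}\rfloor$, and *narrow* otherwise. A term created at time $t$ receives initial variance $t^{1/4}$ if it is wide and $t^{-1/2}$ if it is narrow. The update rule (1) is not altered. The wide terms are rare, and their role is to keep the estimate away from 0.

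**Lemma.** Suppose that all observations lie in $[0,1]$. If $n_0$ is large enough, then for $n\ge n_0$, $x\in[0,1]$, and every term $i$,

$$n\hat\alpha_n(x)\ge cn^{5/8},\qquad g_i(x)\{1+z_i(x)^2\}\le Cn^{-1/4}\le1/2, \tag{13}$$

where $c$ and $C$ depend only on $p$.

*Proof.* We use induction on $n$, and so may assume that every gain applied up to time $n$ was at most $1/2$. This is vacuous at $n=n_0$.

Let $v_i^0$ be the initial variance of term $i$. The gains applied while $w_i<2$ sum to at most 2, and $1-g\ge4^{-g}$ on $[0,1/2]$. So $v_i\ge v_i^0/16$ up to and including the first time that $w_i\ge2$. After that $(w_i-1)v_i$ does not decrease, because $(w_i-1+\rho_i)(1-\rho_i/w_i)\ge w_i-1$. In either case,

$$v_i\ge v_i^0/(16w_i). \tag{14}$$

Also $\mu_i\in[0,1]$ and $v_i\le\max(v_i^0,1)\le n^{1/4}$.

At least $pn/2-1$ terms were created during $(n/2,n]$, and all have index at most $n$. For large $n_0$, at least $pn^{3/4}/4$ of them are therefore wide. Since $\sum w_i=n$, at least $pn^{3/4}/8$ of these have $w_i\le8n^{1/4}/p$, and hence $v_i\ge p/256$ by (14). Each such term contributes at least $cn^{-1/8}$ to $n\hat\alpha_n(x)$. This proves the first bound.

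Every term has $v_i^0\ge n^{-1/2}$. So (14) and the first bound give

$$g_i\le C\sqrt{w_i}\,n^{-3/8}e^{-z_i^2/2}.$$

Multiplying the square of this inequality by $g_i\le1/w_i$ gives $g_i^3\le Cn^{-3/4}e^{-z_i^2}$. The second bound follows, with $C$ free of $n_0$. Taking $n_0$ large closes the induction. ∎

**Theorem 5.** Let $0<p<1/4$, and use the schedule and initial variances just described. For every density $\alpha_0$ of bounded variation on $[0,1]$ and zero elsewhere, $EK_n=O(n^{-p})$, and $K_n=O(n^{-p})$ a.s.

*Proof.* Since $\alpha_0$ is bounded, (13) shows that $K_{n_0}$ is bounded. For $n\ge n_0$ we treat the three kinds of step separately.

*Updates.* Let $\psi(z)=(1,\,z,\,(z^2-1)/\sqrt2)$. Evaluate $g_i$, $z_i$, and $\Gamma_i=g_i(1+z_i^2)\le1/2$ at $\zeta_{n+1}$. For a point $y$, put $t=z_i(y)$. With $a=g_i(z_i^2-1)$ and $d=g_iz_i$,

$$\log\frac{\phi_i'(y)}{\phi_i(y)}=-\frac12\log(1+a)-\frac{(t-d)^2}{2(1+a)}+\frac{t^2}2\ \ge\ dt+\frac a2(t^2-1)-C\Gamma_i^2(1+t^2),$$

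by Taylor's theorem on $|a|,|d|\le\Gamma_i$. Also $\pi_i'/\pi_i=1-\beta_n+g_i\ge(1-\beta_n)(1+g_i)$. Jensen's inequality with weights $\rho_i(y)$ now gives

$$\log\frac{\hat\alpha_{n+1}(y)}{\hat\alpha_n(y)}\ge\log(1-\beta_n)+\sum_i\rho_i(y)\Big[g_i\,\psi(z_i)\cdot\psi(z_i(y))-C\Gamma_i^2\{1+z_i(y)^2\}\Big]. \tag{15}$$

Define the vector $b_i=\pi_i^{-1}\int\rho_i\,\psi(z_i)\,\alpha_0$, and let $\|b_i\|$ be its Euclidean norm. Then

$$E_n\{g_i\psi(z_i)\}=\beta_nb_i,\qquad\int\rho_i(1+z_i^2)\alpha_0\le\sqrt6\,\pi_i\|b_i\|,\qquad E_n\Gamma_i^2\le Cn^{-1/4}\beta_n\|b_i\|,$$

the last by (13). Integrating (15) against $\alpha_0(y)$ and taking expectations,

$$K_n-E_nK_{n+1}\ge\log(1-\beta_n)+\beta_n(1-Cn^{-1/4})\sum_i\pi_i\|b_i\|^2.$$

The first coordinate of $\sum\pi_ib_i$ is 1, so $\sum\pi_i\|b_i\|^2\ge1$. For large $n_0$ it follows that

$$E_nK_{n+1}\le K_n+Cn^{-5/4}. \tag{16}$$

*Narrow creations.* Let $h=(n+1)^{-1/4}$, let $\varphi_h$ be the $N(0,h^2)$ density, and put $\alpha_h=\alpha_0*\varphi_h$. Write $K(\cdot,\cdot)$ for Kullback–Leibler divergence. We first check that

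$$K(\alpha_0,\alpha_h)\le Ch. \tag{17}$$

Decomposing $\alpha_0$ into its level sets writes it as a mixture $\int U_I\,\nu(dI)$ of uniform densities on intervals. By the coarea formula, $\int|I|^{-1}\nu(dI)$ is half the total variation of $\alpha_0$ on the line. By joint convexity of $K$, it is enough to show that $K(U_I,U_I*\varphi_h)\le Ch/|I|$.

This divergence equals $-|I|^{-1}\int_I\log q$, where $q=1_I*\varphi_h$. If $|I|\ge h$, then $q\ge c$ on $I$, so $-\log q\le(1-q)/c$ there, and $\int_I(1-q)\le h$. If $|I|<h$, then $q\ge c|I|/h$ on $I$, so $-\log q\le h/(c|I|)$. This proves (17).

At a narrow creation, $\hat\alpha_{n+1}=(1-\beta_n)\hat\alpha_n(1+V)$, where

$$V(y)=\frac{\varphi_h(y-\zeta_{n+1})}{n\hat\alpha_n(y)}.$$

By (13), $V\le\theta=Cn^{-3/8}$ on $[0,1]$, and so $\log(1+V)\ge e^{-\theta}V$ there. Using $x\ge1+\log x$,

$$E_n\int\alpha_0\log(1+V)\ge\frac1n\int\alpha_0\,\frac{e^{-\theta}\alpha_h}{\hat\alpha_n}\ge\frac1n\big\{1-\theta+K_n-K(\alpha_0,\alpha_h)\big\}.$$

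Since $-\log(1-\beta_n)\le1/n$, this and (17) give

$$E_nK_{n+1}\le(1-\beta_n)K_n+Cn^{-5/4}. \tag{18}$$

*Wide creations.* Here $\hat\alpha_{n+1}\ge(1-\beta_n)\hat\alpha_n$, so that

$$K_{n+1}\le K_n+1/n. \tag{19}$$

To combine the three bounds, let $\tilde\Pi_n$ be the product of $1-1/N_j$ over the narrow terms with $n_0<N_j\le n$. The $k$th wide term has $N_j\ge j\ge k^{4/3}$. As $p<1/4$, the sum of $N_j^{p-1}$ over the wide terms is finite. Together with $N_j=j/p+O(1)$, this shows that $n^p\tilde\Pi_n$ is bounded away from 0 and $\infty$. By (16), (18), and (19),

$$E_n(K_{n+1}/\tilde\Pi_{n+1})\le K_n/\tilde\Pi_n+Cn^{p-5/4}+Cn^{p-1}1\{\text{a wide term is created at }n+1\}.$$

The last two terms are deterministic and summable. Thus $K_n/\tilde\Pi_n$ has bounded expectation, and by (C) it converges a.s. ∎

Theorems 4 and 5 together identify the exponent. For $0<p<1/4$ and every density of bounded variation on $[0,1]$, the largest $\gamma$ for which a blind rule with $m_n/n\to p$ can give $H_n^2=O(n^{-\gamma})$, or $K_n=O(n^{-\gamma})$, is $\gamma=p$. Smoothness of $\alpha_0$ does not improve it.

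## 5. APPLICATIONS

### 5.1 The Log-Normal Example

Priebe (1994, sec. 4) applied the threshold rule to log-normal data. He reported about 29 terms at $n=10{,}000$ and a fitted $L_1$ exponent of .12 over $1{,}000\le n\le10{,}000$. With a constant initial variance, Theorem 3 shows that no positive exponent persists. Indeed, for every $\varepsilon>0$, the error exceeds $(\log n)^{-1-\varepsilon}$ infinitely often, a.s. The same holds for the Cauchy, Student, logistic, Laplace, and gamma densities, and for every compactly supported density.

The fitted value is compatible with logarithmic decay. Over the same range, the curve $1/\log n$ has apparent exponent $\log(4/3)/\log10\approx.125$. This agreement is only suggestive, as no upper bound for the threshold rule has been proved here.

### 5.2 Comparison With Kernel Estimation

Let $\alpha_0$ have bounded variation on $[0,1]$, and fix a schedule of creations in advance. Suppose that the observations not used for creation are simply discarded. From the $m=m_n$ that remain, form the recursive kernel estimator of Wolverton and Wagner (1969), with normal kernels and bandwidths $j^{-1/3}$, $j=1,\ldots,m$.

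Its $L_1$ bias is $O(m^{-1/3})$, its integrated variance is $O(m^{-2/3})$, and its mass outside $[-1,2]$ is $O(1/m)$. Its expected $L_1$ error is therefore $O(m_n^{-1/3})$.

With $m_n\sim\sqrt n$, discarding gives expected error $O(n^{-1/6})$. By Theorem 1, adaptive mixtures with the same schedule does not achieve even $O((\log n)^{-1-\varepsilon})$. With $m_n\sim pn$ and $0<p<1/3$, discarding gives $O(n^{-1/3})$, which adaptive mixtures cannot achieve by Theorem 4. In both cases the two estimators store the same number of terms, and the one that ignores most of the data has the better rate. The difference lies in the weights: the $j$th kernel enters with weight $1/j$, whereas the $j$th adaptive term enters with weight $1/N_j$.

## 6. CONCLUSIONS

For densities that vanish on an interval, adaptive mixtures cannot combine an algebraic rate of convergence with $O(n^{1-\varepsilon})$ terms. The obstruction lies in the weight recursion, so it is not removed by a better decision rule or better initial variances. For blind rules and densities of bounded variation on $[0,1]$, each unit of exponent in the squared Hellinger error is paid for by an equal fraction of the sample, at least up to $1/4$.

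Several matters are left open. The lower bounds exclude rates of convergence, but they do not bound the error from below at every $n$. Theorem 3 says nothing about positive entire densities, which include the normal density and finite normal mixtures. The exact exponent is not determined for $p\ge1/4$, for the $L_1$ error, or for rules that are not blind.
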